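\documentclass[12pt, leqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\WW}{\mathbb W}
\newcommand{\tail}{\overline\Pi}

\title[Only two L\'evy models]{Only two L\'evy models always admit an optimal $(c_1,c_2)$ policy under refraction and Parisian ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We study dividends with a fixed transaction cost for a spectrally negative L\'evy surplus which receives extra income at rate $\delta>0$ below zero and is ruined after a fixed Parisian delay. Czarna and Kaszubowski proved that a $(c_1,c_2)$ policy is always optimal for linear Brownian motion and for the Cram\'er--Lundberg process with exponential claims. We show that there is no third example. For every other Gaussian coefficient and L\'evy measure, all $(c_1,c_2)$ policies are strictly suboptimal for some drift, refraction rate, delay, discount rate, cost and initial capital. If the mean is finite, $\delta>0$ can be prescribed and the net profit condition can be kept. Any drift satisfying that condition can be prescribed as well, provided that in the compound Poisson case the claims are new worse than used. In particular, a completely monotone L\'evy density, which guarantees optimality under classical ruin, does not guarantee it here for any $\delta>0$.
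\end{abstract}
\maketitle

\section{Introduction}
A dividend rule is of practical use only if it is simple. When each payment carries a fixed fee, the simplest reasonable rule has two levels: wait until the surplus reaches $c_2$, then pay it down to $c_1$. One would like to know the risk processes for which nothing is lost by using such a rule, whatever the premium, the discount rate and the fee. In this paper we find all of them for the model of Czarna and Kaszubowski \cite{CK}.

In that model a company with negative surplus is helped in two ways. It receives extra income at rate $\delta>0$, so that its surplus is a refracted L\'evy process in the sense of Kyprianou and Loeffen \cite{KL}. Moreover, it is closed only after spending an uninterrupted period of length $r$ below zero, which is known as Parisian ruin. Dividends are discounted at rate $q$ and each payment costs $\beta$.

The dividend problem goes back to de Finetti \cite{dF} and was formulated for spectrally negative L\'evy processes in \cite{APP07}. Simple rules are not always optimal, as Azcue and Muler \cite{AM} showed with gamma claims; see \cite{APP15} for a general theory of band strategies. However, they are optimal for large classes of processes. Without transaction costs, a barrier is optimal if the L\'evy density is completely monotone \cite{L08} or, more generally, if the L\'evy tail is log-convex \cite{LR}. With transaction costs, Loeffen \cite{L09} proved that a $(c_1,c_2)$ policy is optimal if the L\'evy density is log-convex. Renaud \cite{R} obtained the same conclusion for log-convex tails and exponential Parisian delays. Barriers under a fixed delay were studied in \cite{CP}. None of these papers involves refraction.

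For the refracted model, \cite{CK} gives a sufficient condition in terms of a scale function, and \cite{GLH} gives an analogous one for exponential delays. The condition is verified in \cite{CK} for two processes: linear Brownian motion and the Cram\'er--Lundberg process with exponential claims. The results above suggest that the list should extend to all log-convex tails. We prove that it cannot be extended at all.
\begin{itemize}
\item A Gaussian coefficient and a L\'evy measure admit an optimal $(c_1,c_2)$ policy for all drifts and all $\delta,r,q,\beta$ only in these two cases (Theorem \ref{main}). No regularity or moment assumption is made.
\item For any other model with finite mean, a counterexample exists for every given $\delta>0$ and every sufficiently small positive safety loading (Theorem \ref{small}).
\item It exists for every given $\delta>0$ and \emph{every} positive safety loading if, in addition, the process is not compound Poisson with drift, or its claims are new worse than used (Theorem \ref{given}). This covers all the remaining log-convex tails with finite mean.
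\end{itemize}
In each counterexample $r$, $q$ and $\beta$ are chosen suitably, and there is one initial capital from which every $(c_1,c_2)$ policy is strictly suboptimal. The values of $q$ and $\beta$ come from a continuity argument, and we do not estimate the size of the loss.

The closest result known to us is due to Miao \cite{M}. In a renewal model with classical ruin and no transaction costs, the exponential laws are the only claim laws \emph{with continuous non-decreasing hazard rate} for which a barrier is always optimal. As in our Theorem \ref{small}, the premium there is taken close to the expected claims. Under classical ruin and Poisson arrivals some restriction on the claim law is unavoidable, by \cite{L08}. Here none is needed, because the delay is a free parameter. At zero safety loading the Parisian scale functions, integrated over all delays, add up to a linear function, and so they cannot all be concave unless they are essentially all affine.

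Section 2 describes the model and the scale functions. In Section 3 we derive a necessary condition for optimality and show that it fails outside the two known cases. Section 4 contains examples.

\section{Mathematical model}
\subsection{Surplus process}
Let $Y$ be a spectrally negative L\'evy process with non-monotone paths and Laplace exponent
\[
\psi_Y(s)=\gamma s+\tfrac12\sigma^2s^2+\int_{(0,\infty)}\bigl(e^{-sy}-1+sy\mathbf 1_{\{y<1\}}\bigr)\Pi(dy).
\]
Write $\tail(y)=\Pi((y,\infty))$. For $\delta>0$ put $X_t=Y_t+\delta t$ and $\psi(s)=\psi_Y(s)+\delta s$. The refracted process $R$ is the unique strong solution of $dR_t=dX_t-\delta\mathbf 1_{\{R_t>0\}}dt$. It is a strong Markov process without upward jumps \cite{KL}. The subscript in $\p_x$ and $\E_x$ indicates the starting point and is omitted when $x=0$. The net profit condition is $\E Y_1>0$.

In the bounded variation case $X$ is a drift $pt$ minus a driftless subordinator, and $p_Y:=p-\delta>0$. The \emph{compound Poisson case} is the case $\sigma=0$, $\lambda:=\tail(0)<\infty$. We call $(\sigma,\Pi)$ \emph{elementary} if
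\[
\Pi=0,\qquad\text{or}\qquad \sigma=0\ \text{ and }\ \tail(y)=\lambda e^{-\alpha y}\ \text{ for some }\lambda,\alpha>0 .
\]
Whenever $\gamma$ varies, it ranges over the values for which $Y$ has non-monotone paths.

\subsection{Dividend problem}
A strategy $\pi$ is an adapted, non-decreasing, left-continuous pure jump process $L$ with $L_0=0$ and payments $\Delta L_t=L_{t+}-L_t$. The controlled surplus solves
\[
U_t=X_t-\delta\int_0^t\mathbf 1_{\{U_s>0\}}ds-L_t .
\]
(In \cite{CK} it is written as $R-L$. The dynamics above, in which the extra income depends on the controlled surplus, are those used there in the value function and in the verification lemma.) A strategy is admissible if $\Delta L_t\le U_t$ at each payment. The Parisian ruin time $\kappa^r$ is the first time at which the surplus has been negative for an uninterrupted period of length $r>0$. For $q,\beta>0$ and $x\ge0$ let
\[
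v_\pi(x)=\E_x\Bigl[\sum_{0\le t<\kappa^r}e^{-qt}\bigl(\Delta L_t-\beta\mathbf 1_{\{\Delta L_t>0\}}\bigr)\Bigr],
\]
and let $v_*(x)$ be the supremum of $v_\pi(x)$ over admissible strategies.

Let $\mathcal D=\{c=(c_1,c_2):c_1\ge0,\ c_2\ge c_1+\beta\}$. The policy $\pi_c$ pays the surplus down to $c_1$ whenever it is at least $c_2$, and its value is denoted by $v_c$. We say that \emph{two-level policies suffice} if
\[
v_*(x)=\sup_{c\in\mathcal D}v_c(x)\qquad\text{for every }x\ge0,
\]
and that they \emph{fail} otherwise. Note that $c$ is allowed to depend on $x$. The result of \cite{CK} that we set out to reverse is the following.

\begin{fact}[{\cite[Section 4]{CK}}]\label{CKfact}
If $(\sigma,\Pi)$ is elementary, then for all $\gamma$ and all $\delta,r,q,\beta>0$ there is $c\in\mathcal D$ with $v_c=v_*$ on $[0,\infty)$.
\end{fact}

\subsection{Exit problems and scale functions}
Let $\tau_z^+$ and $\tau_z^-$ be the first passage times of $X$ above and below $z$, let $\kappa_z^+$ be the first passage time of $R$ above $z$, and let $\Phi(q)$ be the largest root of $\psi(s)=q$. The scale function $W^{(q)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-q)$ for $s>\Phi(q)$. The scale function of $Y$ is $\WW^{(q)}$. We omit the superscript of $W$, $\WW$ and related functions when $q=0$.

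Primes on functions denote right derivatives, and $*$ is convolution on $[0,\infty)$. For non-decreasing $F$ we write $f*dF(x)=\int_{[0,x]}f(x-y)F(dy)$, where $F(dy)$ includes an atom of size $F(0)$ at zero. We use the following standard facts \cite{K,KKR}, and their analogues for $Y$.
\begin{enumerate}
\item[(S1)] On $[0,\infty)$ the function $W^{(q)}=\sum_{n\ge0}q^nW^{*(n+1)}$ is strictly increasing, locally absolutely continuous and of at most exponential growth. The value $W^{(q)}(0)$ is $1/p$ in the bounded variation case and $0$ otherwise. The value $W'(0)$ is $2/\sigma^2$ if $\sigma>0$, is $\lambda/p^2$ in the compound Poisson case, and is $\infty$ otherwise.
\item[(S2)] The process $(\tau_z^+)_{z\ge0}$ is a possibly killed subordinator with Laplace exponent $\Phi$. For $0\le x\le a$ and $a>0$ we have $\E_x[e^{-q\tau_a^+};\tau_a^+<\tau_0^-]=W^{(q)}(x)/W^{(q)}(a)$.
\item[(S3)] If $\mu:=\E X_1>0$, then $W(\infty)=1/\mu$, $\E\tau_z^+=z/\mu$ and $\p_x(\tau_0^-<\infty)=1-\mu W(x)$. If also $\sigma>0$, then $W'$ is continuous on $[0,\infty)$ and $\frac12\sigma^2W'(x)=\p_x(\tau_0^-<\infty,X_{\tau_0^-}=0)$.
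\item[(S4)] (Kendall's identity.) With $n_r(dz)=\frac zr\,\p(X_r\in dz)$ for $z>0$, we have $n_r(dz)\,dr=\p(\tau_z^+\in dr)\,dz$.
\end{enumerate}
The use of (S4) to integrate over the Parisian delay comes from \cite{LCP}. Put
\[
H^{(q)}=1+\delta\WW^{(q)},\qquad k_r^{(q)}(y)=\int_0^\infty W^{(q)\prime}(y+z)\,n_r(dz).
\]
The Parisian refracted scale function of \cite{CK,LCR} can then be written as
\begin{equation}\label{V}
V_r^{(q)}(x)=\begin{cases}\int_0^\infty W^{(q)}(x+z)\,n_r(dz),&x\le0,\\[2pt] e^{qr}+H^{(q)}*k_r^{(q)}(x),&x\ge0.\end{cases}
\end{equation}
On $[0,\infty)$ it is locally absolutely continuous with density $u_r^{(q)}:=k_r^{(q)}*dH^{(q)}$. By \cite[Theorem 4]{LCR}, the uncontrolled process satisfies
\begin{equation}\label{exit}
\E_x\bigl[e^{-q\kappa_a^+};\kappa_a^+<\kappa^r\bigr]=V_r^{(q)}(x)/V_r^{(q)}(a),\qquad x\le a,\ a\geq 0 .
\end{equation}
The supremum of the support of $X_r$ is $pr$ in the bounded variation case and $\infty$ otherwise. Accordingly, $V_r^{(q)}$ is positive on $(-pr,\infty)$ or on all of $\mathbb R$.

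Let $\phi(s)=\psi(s)/s$ and $\phi_Y(s)=\psi_Y(s)/s$. The measures $W(dy)$, $\WW(dy)$ and $H(dy)$ have Laplace transforms $1/\phi$, $1/\phi_Y$ and $\phi/\phi_Y$. This gives the known identity
\begin{equation}\label{HW}
H*dW=W*dH=\WW .
\end{equation}
Finally, the L\'evy--Khintchine formula gives, for $s,t>0$,
\begin{equation}\label{phi}
\phi(t)-\phi(s)=\tfrac12\sigma^2(t-s)+\int_0^\infty(e^{-sy}-e^{-ty})\tail(y)\,dy .
\end{equation}

\subsection{Properties of scale functions}
\begin{lemma}\label{basic}
For $q,x\ge0$ the function $V_r^{(q)}(x)$ is jointly continuous in $(q,x)$ and strictly increasing in $x$. If $q>0$, then $e^{-\Phi(q)x}V_r^{(q)}(x)$ is non-decreasing in $x\geq 0$. If $\tilde q\ge q$, then $V_r^{(\tilde q)}-V_r^{(q)}$ is non-negative, non-decreasing and convex on $[0,\infty)$.
\end{lemma}
\begin{proof}
The first claim follows from (S1), \eqref{V} and dominated convergence. Since $R\le X$, the left side of \eqref{exit} is at most $e^{-\Phi(q)(a-x)}$, which is the second claim.

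Laplace transforms show that $W^{(\tilde q)}-W^{(q)}=(\tilde q-q)W^{(\tilde q)}*W^{(q)}$. The derivative of this function, $(\tilde q-q)W^{(\tilde q)}*dW^{(q)}$, is non-negative and non-decreasing. Hence $k_r^{(\tilde q)}=k_r^{(q)}+j$ with $j$ non-negative and non-decreasing. In the same way $H^{(\tilde q)}(dy)=H^{(q)}(dy)+i(y)dy$ with $i$ non-negative and non-decreasing. Thus
\[
u_r^{(\tilde q)}=u_r^{(q)}+j*dH^{(\tilde q)}+i*k_r^{(q)},
\]
and the last two terms are non-negative and non-decreasing.
\end{proof}

In the compound Poisson case the claims are called \emph{new worse than used} (NWU) if $\lambda\tail(y+z)\ge\tail(y)\tail(z)$ for all $y,z\ge0$. For $\sigma>0$, the inequality in the next lemma is Kingman's inequality for regenerative phenomena \cite{Ki}.

\begin{lemma}\label{super}
Let $\mu>0$ and $W'(0)<\infty$. Put $f=W'/W'(0)$ and $\Theta(y,z)=f(y+z)-f(y)f(z)$.
\begin{enumerate}
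\item[(i)] The function $f$ is bounded, right-continuous and integrable on $[0,\infty)$, and $f(\infty)=0$.
\item[(ii)] Suppose that $(\sigma,\Pi)$ is not elementary and that either $\sigma>0$ or the claims are NWU. Then $\Theta\ge0$ on $[0,\infty)^2$, and $\Theta$ is not zero almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\sigma>0$, (i) follows from (S3). In the compound Poisson case, Laplace transforms give $W'=W(0)\,\tail*dW$, and (i) follows because $W(dy)$ is a finite measure.

The double Laplace transform of $W'(y+z)$ at $(s,t)$ is
\[
\frac{1/\phi(s)-1/\phi(t)}{t-s}=\frac1{\phi(s)\phi(t)}\cdot\frac{\phi(t)-\phi(s)}{t-s}.
\]
Inverting it by means of \eqref{phi}, we get for almost all $(y,z)$
\[
W'(y+z)=\tfrac12\sigma^2W'(y)W'(z)+\int_{[0,y]}\int_{[0,z]}\tail(y-a+z-b)\,W(db)W(da).
\]
If $\sigma>0$, the double integral equals $W'(0)\Theta(y,z)$, and it is positive since $\Pi\ne0$. In the compound Poisson case we use $W'=W(0)\,\tail*dW$ and $W'(0)=\lambda W(0)^2$ to obtain
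\[
W'(0)\Theta(y,z)=\int_{[0,y]}\int_{[0,z]}\Bigl(\tail(y-a+z-b)-\frac{\tail(y-a)\tail(z-b)}\lambda\Bigr)W(db)W(da).
\]
The integrand is non-negative and the measure has an atom at $(0,0)$. So $\Theta=0$ almost everywhere would force $\lambda\tail(y+z)=\tail(y)\tail(z)$, that is, exponential claims. In both cases right-continuity extends $\Theta\ge0$ to all $(y,z)$.
\end{proof}

The last lemma describes a fast rescue with a short delay. In the limit, deficits up to $d$ are covered and larger ones are fatal, which resembles the limited capital injections of \cite{AGAS}.

\begin{lemma}\label{limit}
Fix $Y$ and $d>0$, and put $\tail_d(y)=\tail(y+d)$. If $\delta\to\infty$ and $r=d/\delta$, then $V_r(x)\to1+\WW*\tail_d(x)$ for every $x\ge0$.
\end{lemma}
\begin{proof}
For each $s>0$ and large $\delta$, the measure $M_\delta(dy)=\delta^2y\,W(dy)$ has Laplace transform $\delta^2\phi_Y'(s)/(\phi_Y(s)+\delta)^2$, which tends to $\phi_Y'(s)$. By \eqref{phi} and the continuity theorem, $M_\delta$ converges vaguely on $(0,\infty)$ to $y\tail(y)dy$. Taking $s=1$ also gives $M_\delta([0,y])\le Ce^y$ for large $\delta$. Since $\delta/r=\delta^2/d$,
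\[
\delta\int_0^xk_r(y)\,dy=\frac1d\,\E\Bigl[\int_{(X_r,X_r+x]}\frac{X_r}y\,M_\delta(dy);\,X_r>0\Bigr].
\]
Here $X_r=d+Y_r\to d$ in probability, the inner integral is at most $Ce^{X_r+x}$, and $\E e^{2X_r}=e^{2d+r\psi_Y(2)}$ is bounded. By uniform integrability the right side tends to $\int_0^x\tail_d(y)dy$. It remains to use $V_r-1=(\delta^{-1}+\WW)*(\delta k_r)$ and the continuity of $\WW$ on $[0,x]$.
\end{proof}

\section{Impulse strategies under Parisian ruin}
\subsection{The best pairs of levels}
In this subsection and the next, $Y$, $\delta$ and $r$ are fixed and $V$ stands for $V_r^{(q)}$. Put
\[
h(c)=\frac{c_2-c_1-\beta}{V(c_2)-V(c_1)},\qquad c\in\mathcal D .
\]
As in \cite[Proposition 2]{CK}, the strong Markov property and \eqref{exit} give
\begin{equation}\label{vc}
v_c(x)=\begin{cases}h(c)V(x),&0\le x\le c_2,\\ x-c_1-\beta+h(c)V(c_1),&x\ge c_2.\end{cases}
\end{equation}
This expression is jointly continuous in $(q,\beta,c)$. By Lemma \ref{basic},
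\[
h(c)\le \frac{c_2}{V(c_2)(1-e^{-\Phi(q)\beta})}\longrightarrow0\qquad\text{as }c_2\to\infty .
\]
Hence the set $C^*=C^*(q,\beta)$ of maximisers of $h$ is non-empty and compact, and $c_2>c_1+\beta$ on $C^*$. Let $g=1/\max h$ and $b(q,\beta)=\max\{c_2:c\in C^*\}$. We have
\begin{equation}\label{chord}
V(t)-V(s)\ge g\,(t-s-\beta),\qquad0\le s\le t,
\end{equation}
with equality for $(s,t)\in C^*$. Subtracting this equality, we obtain for $c\in C^*$
\begin{equation}\label{support}
V(t)-V(c_2)\ge g\,(t-c_2),\qquad t\ge c_1 .
\end{equation}

\begin{lemma}\label{compact}
We have $\beta<b(q,\beta)\le\beta+1/\Phi(q)$. If $(q_n,\beta_n)\to(q,\beta)$ in $(0,\infty)^2$ and $c^n\in C^*(q_n,\beta_n)$, then $(c^n)$ is bounded and its limit points lie in $C^*(q,\beta)$. In particular, $b$ is upper semicontinuous.
\end{lemma}
\begin{proof}
Let $c\in C^*$ and $c_1\le t<c_2$. By \eqref{support} and Lemma \ref{basic},
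\[
g(c_2-t)\ge V(c_2)-V(t)\ge V(c_2)\bigl(1-e^{-\Phi(q)(c_2-t)}\bigr).
\]
Letting $t\uparrow c_2$ gives $g\ge\Phi(q)V(c_2)$, while \eqref{chord} gives $V(c_2)\ge g(c_2-\beta)$. This proves the bound. Any $c\in C^*(q,\beta)$ satisfies $c_2>c_1+\beta_n$ for large $n$. Comparing it with $c^n$ and passing to the limit proves the rest.
\end{proof}

For large $x$ the best pair need not lie in $C^*$. However, it must do so if it is optimal among all strategies.

\begin{lemma}\label{inC}
If two-level policies suffice at $(q,\beta)$, then for every $x\ge0$ there is $c\in C^*$ with $v_c(x)=v_*(x)$.
\end{lemma}
\begin{proof}
The map $c\mapsto v_c(x)$ is continuous, positive somewhere, and tends to zero as $c_2\to\infty$. So it attains its maximum at some $c\in\mathcal D$, and $v_c(x)=v_*(x)$. Let $\mathcal S$ be the set of points of $[0,c_2]$ which the surplus, started at $x$ and controlled by $\pi_c$, visits before ruin with positive probability. Then
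\begin{equation}\label{switch}
v_{\tilde c}(y)\le v_c(y),\qquad y\in\mathcal S,\ \tilde c\in\mathcal D,
\end{equation}
because otherwise switching to $\pi_{\tilde c}$ at the first visit to $y$ would earn more than $v_*(x)$. By \eqref{exit} and the absence of upward jumps, $\mathcal S$ is an interval containing $(c_1,c_2]$. Let $y_0=\inf\mathcal S\le c_1$. If $y_0=0$, we apply \eqref{switch} at a point $y\le\beta$. By \eqref{vc} we get $h(\tilde c)\le h(c)$ for all $\tilde c$, so $c\in C^*$.

Suppose that $y_0>0$. Starting from $y\in(y_0,c_2)$, the surplus then has probability zero of falling below $y_0$ and returning to $y_0$ before ruin. Indeed, on the way back it would visit a rational point of $(0,y_0)$. In the unbounded variation case this is a contradiction: the fall has positive probability by (S2) for $Y$, and so has the return, since $V>0$ on $\mathbb R$.

In the bounded variation case $V>0$ on $(-pr,\infty)$. It follows that $\Pi((y-y_0,y+pr))=0$ for each $y\in(y_0,c_2)$. Otherwise, with positive probability, a jump occurring while the surplus is still close to $y$ would take it into $(-pr,y_0)$. These intervals cover $(0,c_2+pr)$. So we are in the compound Poisson case, and every claim arriving at a level below $c_2$ leads to ruin. By \eqref{exit}, $V(y)=V(0)e^{(\lambda+q)y/p_Y}$ on $[0,c_2]$. For $\tilde c=(0,c_2-c_1)$ we then have $h(\tilde c)V(0)=h(c)V(c_1)$, and hence $v_{\tilde c}(c_2)=v_c(c_2)+c_1$. Since $c_1\ge y_0>0$, this contradicts \eqref{switch}.
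\end{proof}

The next lemma says that, as long as two-level policies suffice, the best upper level cannot jump over a point when the parameters move.

\begin{lemma}\label{darboux}
Suppose that two-level policies suffice at every point $(q,\beta)$ of a closed segment in $(0,\infty)^2$, and that $b<\ell$ at one end and $b>\ell$ at the other. Then at some point of the segment $C^*$ contains a pair with $c_2=\ell$.
\end{lemma}
\begin{proof}
By Lemma \ref{compact} the set $\{b<\ell\}$ is relatively open in the segment. By connectedness there are points $\theta_n\to\theta$ of the segment with $b(\theta_n)<\ell\le b(\theta)$. Take $c\in C^*(\theta)$ with $c_2\ge\ell$. By Lemma \ref{inC}, for large $n$ there is $c^n\in C^*(\theta_n)$ such that $v_{c^n}(\ell)\ge v_c(\ell)$ for the parameters $\theta_n$. Along a subsequence, $c^n\to\tilde c\in C^*(\theta)$ with $\tilde c_2\le\ell$. By \eqref{vc}, for the parameters $\theta$,
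\[
\ell-\tilde c_1-\beta+V(\tilde c_1)/g\ge V(\ell)/g .
\]
This says that $h(\tilde c_1,\ell)\ge1/g$. Thus $(\tilde c_1,\ell)\in C^*(\theta)$.
\end{proof}

\subsection{A necessary condition for optimality}
A continuous function on $[0,\infty)$ is called \emph{concave--convex} if, for some $a\in[0,\infty]$, it is concave on $[0,a)$ and convex on $(a,\infty)$. A continuous pointwise limit of such functions is again concave--convex, as one sees by taking a subsequence along which the points $a$ converge. This is the shape that Czarna and Kaszubowski establish in their two examples. We now show that it is necessary.

\begin{prop}\label{shape}
Suppose that, for given $Y$, $\delta$ and $r$, two-level policies suffice for all $q,\beta>0$. Then $V_r^{(q)}$ is concave--convex for every $q\ge0$. If moreover $\E Y_1>0$, then $V_r=V_r^{(0)}$ is concave on $[0,\infty)$.
\end{prop}
\begin{proof}
Fix $q>0$ and put $a=\inf_{\beta>0}b(q,\beta)$.

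\emph{Convexity on $(a,\infty)$.} Let $\ell>a$. Then $b(q,\beta)<\ell$ for some $\beta$, while $b(q,\ell)>\ell$. By Lemma \ref{darboux} and \eqref{support}, some line supports $V$ from below in a neighbourhood of $\ell$ and touches it at $\ell$. A continuous function with this property at every $\ell>a$ is convex on $(a,\infty)$. Otherwise, $V$ minus one of its chords would have a positive maximum between the ends of the chord. At the largest maximiser the supporting line of this difference would be horizontal, so the difference would be locally constant there, which is impossible.

\emph{Concavity on $[0,a)$.} Let $\ell\in(0,a)$ be a point of differentiability of $V$. Choose $q_1>q$ with $1/\Phi(q_1)<\ell/2$, and let $\beta<\ell/2$. Then $b(q_1,\beta)<\ell<b(q,\beta)$. By Lemma \ref{darboux} there is $\tilde q\in[q,q_1]$ such that $C^*(\tilde q,\beta)$ contains a pair with $c_2=\ell$. Let $g$ correspond to $(\tilde q,\beta)$. By \eqref{chord} and Lemma \ref{basic}, $g\le2V_r^{(q_1)}(\ell)/\ell$, a bound which does not depend on $\beta$.

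By Lemma \ref{basic} the function $V_r^{(\tilde q)}-V$ is convex. Let $\xi$ be its left derivative at $\ell$. Letting $t\uparrow\ell$ in \eqref{support} for $V_r^{(\tilde q)}$ gives $V'(\ell)+\xi\le g$. By \eqref{chord} for $V_r^{(\tilde q)}$ and convexity, for $0\le s<t\le\ell$,
\[
V(t)-V(s)\ge g(t-s-\beta)-\xi(t-s)\ge V'(\ell)(t-s)-\beta g .
\]
Letting $\beta\downarrow0$ and then $t\downarrow s$, we get $V'(s)\ge V'(\ell)$ for any two points of differentiability $s<\ell<a$. As $V$ is locally absolutely continuous, it is concave on $[0,a)$.

The case $q=0$ follows by letting $q\downarrow0$. If $\E Y_1>0$, then $W$ and $H$ are bounded, and so is $V_r$. A bounded strictly increasing function is not convex on any half-line $(a,\infty)$, so $V_r$ is concave.
\end{proof}

Under the net profit condition, $V_r$ is proportional to the Parisian survival probability \cite[Theorem 2]{LCR}. So two-level policies fail for some $q$ and $\beta$ as soon as this probability is not a concave function of the initial capital $x\geq0$.

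\subsection{Non-optimality for small safety loadings}
\begin{theorem}\label{small}
Let $(\sigma,\Pi)$ be non-elementary with $\int_1^\infty\tail(y)dy<\infty$, and let $\delta>0$. There are $r>0$ and $m_0>0$ such that, whenever $0<\E Y_1<m_0$, two-level policies fail for some $q,\beta>0$.
\end{theorem}
\begin{proof}
First choose $\gamma$ so that $\E Y_1=0$. Then $\mu=\delta$, and $\rho=1-\delta W$ is positive and decreases strictly to zero. By (S4) and \eqref{HW},
\[
\int_0^\infty k_r(y)\,dr=\int_0^\infty W'(y+z)\,dz=\frac{\rho(y)}\delta,\qquad \rho*dH=H-\delta\WW=1 .
\]
Hence $H*\rho(x)=x$, and
\begin{equation}\label{sum}
\int_0^\infty\bigl(V_r(x)-1\bigr)\,dr=\frac x\delta,\qquad x\ge0 .
\end{equation}

Suppose that $V_r$ is concave on $[0,\infty)$ for every $r>0$. With $\eta=\Phi(1)$, put
\[
G(y)=\int_0^\infty e^{-r}k_r(y)\,dr=\int_0^\infty e^{-\eta z}W'(y+z)\,dz ,
\]
where we used (S4) and (S2). The functions $H*G=\int_0^\infty e^{-r}(V_r-1)\,dr$ and $\int_0^\infty(1-e^{-r})(V_r-1)\,dr$ are concave, and by \eqref{sum} their sum is linear. So both are linear, and $H*G=a\,H*\rho$ for some $a>0$. Taking Laplace transforms, we get $G=a\rho$. Since $G'=\eta G-W'$ almost everywhere, it follows that $(a-1/\delta)\rho'=\eta a\rho$. Thus $\rho(y)=Ae^{-\omega y}$ with $A\in(0,1]$ and $\omega>0$, which gives
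\[
\psi(s)=\frac{\delta s(s+\omega)}{(1-A)s+\omega}.
\]
If $A=1$, then $X$ is a linear Brownian motion. If $A<1$, then $\psi(s)=ps-\lambda s/(s+\alpha)$ with $p=\delta/(1-A)$, $\alpha=\omega/(1-A)$ and $\lambda=p(\alpha-\omega)$. In both cases $(\sigma,\Pi)$ is elementary, contrary to the assumption. Hence $V_r$ is not concave for some $r$, which we now fix.

Next let $\E Y_1=m\ge0$, and mark the scale functions with the index $m$. Laplace transforms give $\WW_0-\WW_m=m\,\WW_0*d\WW_m$, so $0\le\WW_0-\WW_m\le m\WW_0^2$. Likewise $0\le W_0-W_m\le m/\delta^2$. Thus, as $m\downarrow0$, the function $H$ converges locally uniformly to its value at $m=0$. By dominated convergence,
\[
\int_0^xk_r(y)\,dy=\frac1r\,\E\bigl[X_r\bigl(W_m(X_r+x)-W_m(X_r)\bigr);X_r>0\bigr]
\]
also converges to its value at $m=0$, for each $x$. By \eqref{V}, $V_r$ converges pointwise. So $V_r$ is not concave for all small $m>0$, and Proposition \ref{shape} completes the proof.
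\end{proof}

\subsection{Non-optimality for a given process}
We now keep $Y$ and $\delta$ fixed. Concavity of $V_r$ may then hold, so we also use the shape of $V_r^{(q)}$ for small $q$ and large $r$. The next lemma turns this shape into an inequality that can be integrated over $r$.

\begin{lemma}\label{linear}
Let $\E Y_1>0$ and $W'(0)<\infty$. Suppose that two-level policies suffice for all $q,\beta>0$ whenever $r$ is large enough. Put $D_r=\liminf_{n\to\infty}n\,(u_r(0)-u_r(1/n))$. Then $u_r$ is non-increasing for large $r$. Moreover, given $x,\varepsilon>0$, for all sufficiently large $r$ we have
\begin{equation}\label{lin}
u_r(0)-u_r(x)\le(1+\varepsilon)\,D_r\,\frac{H(x)-H(0)}{H'(0)} .
\end{equation}
\end{lemma}
\begin{proof}
By (S1), $0<H'(0)<\infty$. As in the proof of Lemma \ref{basic}, $k_r^{(q)}=k_r+j$, where
\[
j(y)=\int_0^\infty J(y+z)\,n_r(dz),\qquad J=q\,W^{(q)}*dW,
\]
and both $J$ and $j$ are continuous and non-decreasing. By Lemma \ref{super}(i), $k_r$ is bounded and right-continuous. So $u_r^{(q)}$ is right-continuous and is the right derivative of $V_r^{(q)}$ at every point of $[0,\infty)$. Proposition \ref{shape} now gives the first claim. The measure $H^{(q)}(dy)-H(dy)$ is non-negative and has no atom at zero. Hence $u_r^{(q)}(0)=u_r(0)+j(0)H(0)$ and
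\begin{equation}\label{sandwich}
j(0)H(y)\le u_r^{(q)}(y)-u_r(y)\le\|k_r\|_\infty\bigl(H^{(q)}(y)-H(y)\bigr)+j(y)H^{(q)}(y).
\end{equation}

We estimate the right side at $y=x$ as $q\to0$ and $r\to\infty$ jointly. The total mass of $n_r$ tends to $\mu$ by the law of large numbers, and $n_r((0,K])\le K/r$. Since $W'(\infty)=0$, it follows that $\|k_r\|_\infty\to0$. Since $J(1)\ge qW(1/2)^2$, there is $C>0$ with $j(0)\ge Cq$ for all $q$ and all large $r$. Also $H^{(q)}(x)-H(x)=O(q)$.

Next, for $K>0$ and $z\ge2K$,
\[
\frac{J(z+x)}{J(z)}\le\frac{W^{(q)}(z+x)\,W(\infty)}{W^{(q)}(z-K)\,W(K)}\le\frac{W^{(q)}(2K+x)\,W(\infty)}{W^{(q)}(K)\,W(K)} ,
\]
because $W^{(q)}(z-K)/W^{(q)}(z+x)$ is non-decreasing in $z$ by (S2). The points $z<2K$ contribute at most $2KJ(2K+x)/r=O(q/r)$ to $j(x)$. Therefore $\limsup j(x)/j(0)\le(W(\infty)/W(K))^2$ for every $K$, and so $j(x)/j(0)\to1$.

Thus the right side of \eqref{sandwich} at $y=x$ is $j(0)(H(x)+o(1))$. As $H(x)>H(0)$, there are $q_0$ and $r_0$ such that, for $0<q\le q_0$ and $r\ge r_0$,
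\begin{equation}\label{upper}
u_r^{(q)}(x)-u_r^{(q)}(0)\le u_r(x)-u_r(0)+(1+\varepsilon)j(0)\bigl(H(x)-H(0)\bigr).
\end{equation}

Let $r$ be large. If $D_r\ge Cq_0H'(0)$, then \eqref{lin} holds because $u_r(0)\le H(0)\|k_r\|_\infty\to0$. Otherwise, since $j(0)$ is continuous in $q$ and vanishes at $q=0$, we can choose $q\le q_0$ so that $j(0)H'(0)$ exceeds $D_r$ by an arbitrarily small amount. The left inequality in \eqref{sandwich} then gives $u_r^{(q)}(1/n)>u_r^{(q)}(0)$ for infinitely many $n$. So $V_r^{(q)}$ is not concave on any interval $[0,a)$ with $a>0$, and by Proposition \ref{shape} it is convex. The left side of \eqref{upper} is therefore non-negative, and \eqref{lin} follows.
\end{proof}

\begin{theorem}\label{given}
Let $\E Y_1>0$ and let $(\sigma,\Pi)$ be non-elementary. In the compound Poisson case assume also that the claims are NWU. Then for every $\delta>0$ there are arbitrarily large delays $r$ for which two-level policies fail for some $q,\beta>0$. If $\sigma=0$ and $\Pi$ is infinite, such delays are dense in $(0,\infty)$.
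\end{theorem}
\begin{proof}
\emph{Case 1: $\sigma=0$ and $\Pi$ is infinite.} Here $H'(0)=\infty$. By Proposition \ref{shape}, it is enough to show that $V_r$ cannot be concave for all $r$ in an open interval. Suppose that it is, and take a non-zero Lipschitz function $\chi\ge0$ with compact support in that interval. Put $\zeta(z)=\E\chi(\tau_z^+)$ for $z\ge0$ and $\zeta(z)=0$ for $z<0$. By (S2) and (S3), $\zeta$ is Lipschitz on $\mathbb R$, and by (S4) it is not identically zero. Again by (S4),
\[
G(y):=\int_0^\infty\chi(r)k_r(y)\,dr=\int_0^\infty W'(z)\zeta(z-y)\,dz .
\]
So $G(0)>0$, and $G$ is Lipschitz with some constant $C$. The function $H*G=\int\chi(r)(V_r-1)\,dr$ is concave and has the continuous derivative $G*dH$. Hence
\[
G(0)H(0)\ge G*dH(y)\ge(G(0)-Cy)H(y),\qquad y>0,
\]
which contradicts $H'(0)=\infty$.

\emph{Case 2: $W'(0)<\infty$.} Suppose that the conclusion is false, so that Lemma \ref{linear} applies. Let $f$ and $\Theta$ be as in Lemma \ref{super}. By \eqref{HW}, $H*W'=\WW-W(0)H$ is an affine function of $H$, and it vanishes at zero. Comparing derivatives at zero, we find that
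\begin{equation}\label{Hf}
H*f(x)=H(0)\,\frac{H(x)-H(0)}{H'(0)} .
\end{equation}
Let $\overline X_t=\sup_{s\le t}X_s$ and $g_t(y)=\E W'(y+\overline X_t)$. By (S4),
\[
G_t(y):=\int_t^\infty k_r(y)\,dr=\E\bigl[W(\infty)-W(y+\overline X_t)\bigr]=G_t(0)-\int_0^yg_t(s)\,ds .
\]
Convolving with $H(dy)$, we obtain
\begin{equation}\label{avg}
\int_t^\infty\bigl(u_r(0)-u_r(y)\bigr)\,dr=H*g_t(y)-G_t(0)\bigl(H(y)-H(0)\bigr).
\end{equation}
For large $t$ the integrand is non-negative. As $g_t$ is right-continuous, Fatou's lemma with $y=1/n$ gives
\[
\int_t^\infty D_r\,dr\le H(0)g_t(0)-G_t(0)H'(0).
\]
Fix $x,\varepsilon>0$ and integrate \eqref{lin} over $r>t$. The last bound, \eqref{avg} and \eqref{Hf} yield
\[
H*g_t(x)\le(1+\varepsilon)\,g_t(0)\,H*f(x)\qquad\text{for all large }t .
\]
After division by $W'(0)$ this reads
\[
\int_0^xH(x-y)\,\E\Theta(y,\overline X_t)\,dy\le\varepsilon\,\E f(\overline X_t)\cdot H*f(x).
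\]
Since $H\ge1$, $\Theta\ge0$ and $\varepsilon$ is arbitrary,
\begin{equation}\label{littleo}
\int_0^x\E\Theta(y,\overline X_t)\,dy=o\bigl(\E f(\overline X_t)\bigr),\qquad t\to\infty .
\end{equation}

We integrate once more, over $t>T$. The measure $\int_T^\infty\p(\overline X_t\in dz)\,dt$ has distribution function $\zeta_T(z)=\E\max(\tau_z^+-T,0)$. By (S2) and (S3), $\zeta_T$ is convex, vanishes at zero and is not constant, and $\zeta_T'\le1/\mu$. Put
\[
A_T=\int_0^\infty f(z)\zeta_T'(z)\,dz\in(0,\infty),\qquad B_T(y)=\int_0^\infty\Theta(y,z)\zeta_T'(z)\,dz .
\]
By \eqref{littleo}, $\int_0^xB_T(y)dy=o(A_T)$ as $T\to\infty$. The definition of $\Theta$ gives the identity
\[
f(z)\Theta(y,w)+\Theta(y+w,z)=\Theta(y,w+z)+f(y)\Theta(w,z).
\]
We drop the second term on the left and integrate against $\zeta_T'(z)dz$. Since $\zeta_T'(z)\le\zeta_T'(w+z)$, we get
\[
A_T\,\Theta(y,w)\le B_T(y)+f(y)B_T(w).
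\]
Now integrate over $(y,w)\in[0,x]^2$, divide by $A_T$ and let $T\to\infty$. It follows that $\Theta=0$ almost everywhere on $[0,x]^2$. As $x$ is arbitrary, this contradicts Lemma \ref{super}(ii).
\end{proof}

\subsection{Classification}
It remains to treat infinite mean. Here the net profit condition cannot hold, and our argument does not allow $\delta$ to be prescribed.

\begin{prop}\label{infinite}
If $\int_1^\infty\tail(y)dy=\infty$, then two-level policies fail for some $\gamma$ and some $\delta,r,q,\beta>0$.
\end{prop}
\begin{proof}
Suppose not. By Proposition \ref{shape} and Lemma \ref{limit}, $F_d=\WW*\tail_d$ is concave--convex for every $\gamma$ and every $d>0$. Its right derivative is $F_d'=\tail_d*d\WW$. Whenever $\phi_Y(s)>0$,
\begin{equation}\label{lap}
s\int_0^\infty e^{-sy}F_d'(y)\,dy=\frac{N_s(d)}{\phi_Y(s)},\qquad N_s(d):=s\int_0^\infty e^{-sy}\tail(y+d)\,dy .
\end{equation}
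Let $d$ be a point at which $\tail$ has a finite derivative $-\nu(d)$, as it has almost everywhere. We have $\tail(d)>0$ and $F_d'(y)\ge\WW(y)\tail(d+y)$, with equality at $y=0$. So if
\begin{equation}\label{start}
\WW'(0)\tail(d)>\WW(0)\nu(d),
\end{equation}
then $F_d$ is not concave near zero, and hence $F_d'$ is non-decreasing.

Outside the compound Poisson case, \eqref{start} holds for every $\gamma$, by (S1). The left side of \eqref{lap} is then non-increasing in $s$, so $N_2(d)/N_1(d)\le\phi_Y(2)/\phi_Y(1)$ for large $\gamma$. The right side tends to $1$ as $\gamma\to\infty$. This is impossible, since $\tail_d$ is non-increasing and not constant, which gives $N_2(d)>N_1(d)$.

In the compound Poisson case, \eqref{start} says that $p_Y\nu(d)<\lambda\tail(d)$. For such $p_Y$ we have $F_d'\ge F_d'(0)=\tail(d)/p_Y$. Write $N=N_1$ and $I=N(0)<\lambda$, so that $\phi_Y(1)=p_Y-I$. Then
\[
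\tail(d)-N(d)\le I\,\tail(d)/p_Y .
\]
This follows from \eqref{lap} if $p_Y>I$ and is trivial otherwise. We let $p_Y$ increase to $\lambda\tail(d)/\nu(d)\in(0,\infty]$. Since $N'=N-\tail$, we get $-N'\le I\nu/\lambda$ almost everywhere. Integration over $(d,\infty)$ gives $N\le I\tail/\lambda$, and therefore $N'\le(1-\lambda/I)N$. So $N$ decays exponentially. As $N(d)\ge(1-e^{-1})\tail(d+1)$, this contradicts the assumption on $\tail$.
\end{proof}

\begin{theorem}\label{main}
For a pair $(\sigma,\Pi)\ne(0,0)$ the following are equivalent.
\begin{enumerate}
\item[(i)] The pair is elementary, that is, $Y$ is a linear Brownian motion or a Cram\'er--Lundberg process with exponential claims.
\item[(ii)] For all $\gamma$ and all $\delta,r,q,\beta>0$, one $(c_1,c_2)$ policy is optimal for every initial capital.
\item[(iii)] For all $\gamma$ and all $\delta,r,q,\beta>0$, two-level policies suffice.
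\end{enumerate}
If $\int_1^\infty\tail(y)dy<\infty$, they are also equivalent to the following.
\begin{enumerate}
\item[(iv)] For some $\delta>0$, two-level policies suffice for all $r,q,\beta>0$ and all $\gamma$ with $\E Y_1>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fact \ref{CKfact} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is clear. If the mean is finite, Theorem \ref{small} gives (iv)$\Rightarrow$(i). If it is infinite, (i) is false, and so is (iii) by Proposition \ref{infinite}.
\end{proof}

\section{Examples}
\subsection{Log-convex tails}
Let $\tail$ be log-convex. Then $W^{(q)\prime}$ is log-convex on $(0,\infty)$ by \cite[Theorem 1.2]{LR}, and so is the mixture $k_r^{(q)}$. Without refraction this mixture is the derivative of $V_r^{(q)}$. So for $\delta=0$ the scale function is concave--convex for all $q$ and $r$, just as in the two examples of \cite{CK}.

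On the other hand, a claim law with a log-convex tail is NWU. Theorem \ref{given} therefore applies to every non-elementary process in this class with $\E Y_1>0$, however small $\delta>0$ is. Examples are non-trivial mixtures of exponential claims, Pareto claims with tail $(1+y)^{-\alpha}$ and $\alpha>1$, and gamma or Weibull claims with shape less than one. The theorem also applies to stable processes of index in $(1,2)$ with positive drift, and to gamma and inverse Gaussian risk processes with positive mean.

In the next two examples the loss of concavity can be seen in closed form.

\subsection{Cram\'er--Lundberg process with a Brownian perturbation}
We add the two elementary models together. Let $Y_t$ be $2t+\sqrt2B_t$ minus a compound Poisson process with $\tail(y)=e^{-2y}$, where $B$ is an independent standard Brownian motion. Then $\E Y_1=3/2$ and $\phi_Y(s)=(s+1)(s+3)/(s+2)$. By \eqref{lap}, the limit in Lemma \ref{limit} has derivative
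\[
F_d'(x)=\tfrac12e^{-2d}\bigl(e^{-x}-e^{-3x}\bigr),
\]
which increases on $[0,\frac12\log3]$. Hence, for each $d>0$ and all large $\delta$, the function $V_r$ with $r=d/\delta$ is not concave. By Proposition \ref{shape}, two-level policies fail for some $q$ and $\beta$. So failure occurs for short delays as well as for the long ones given by Theorem \ref{given}.

\subsection{A mixture of two exponential claims}
Let $\sigma=0$, $p_Y=4$ and $\tail(y)=e^{-2y}+15e^{-6y}$. The L\'evy density is completely monotone, $\E Y_1=1$, and
\[
\phi_Y(s)=\frac{4(s+1)(s+3)}{(s+2)(s+6)} .
\]
With $\varepsilon=15e^{-4d}$, formula \eqref{lap} gives
\[
F_d'(x)=\tfrac18e^{-2d}\bigl((5+\varepsilon)e^{-x}-(3-\varepsilon)e^{-3x}\bigr),\qquad F_d''(0)=\tfrac12e^{-2d}(1-\varepsilon).
\]
For $d=1$ we have $\varepsilon<1$, so $F_1$ is not concave. Thus, for all large $\delta$ and $r=1/\delta$, two-level policies fail for some $q$ and $\beta$. For the same process under classical ruin, a $(c_1,c_2)$ policy is optimal for all $q$ and $\beta$ \cite{L09}.

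\begin{thebibliography}{99}
\bibitem{AGAS} F. Avram, D. Goreac, R. Adenane and U. Solon, Optimizing dividends and capital injections limited by bankruptcy, and practical approximations for the Cram\'er--Lundberg process, arXiv:2102.10107.
\bibitem{APP07} F. Avram, Z. Palmowski and M. R. Pistorius, On the optimal dividend problem for a spectrally negative L\'evy process, \emph{Ann. Appl. Probab.} 17 (2007), 156--180.
\bibitem{APP15} F. Avram, Z. Palmowski and M. R. Pistorius, On Gerber--Shiu functions and optimal dividend distribution for a L\'evy risk process in the presence of a penalty function, \emph{Ann. Appl. Probab.} 25 (2015), 1868--1935.
\bibitem{AM} P. Azcue and N. Muler, Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model, \emph{Math. Finance} 15 (2005), 261--308.
\bibitem{CK} I. Czarna and A. Kaszubowski, Optimality of impulse control problem in refracted L\'evy model with Parisian ruin and transaction costs, \emph{J. Optim. Theory Appl.} 185 (2020), 982--1007. Numbering as in arXiv:1907.04162.
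\bibitem{CP} I. Czarna and Z. Palmowski, Dividend problem with Parisian delay for a spectrally negative L\'evy risk process, \emph{J. Optim. Theory Appl.} 161 (2014), 239--256.
\bibitem{dF} B. de Finetti, Su un'impostazione alternativa della teoria collettiva del rischio, \emph{Trans. XVth International Congress of Actuaries} 2 (1957), 433--443.
\bibitem{GLH} Z. Gao, Y. Lv and J. He, Optimal dividend control with transaction costs under exponential Parisian ruin for a refracted L\'evy risk model, arXiv:2509.03068.
\bibitem{Ki} J. F. C. Kingman, \emph{Regenerative Phenomena}, Wiley, 1972.
\bibitem{KKR} A. Kuznetsov, A. E. Kyprianou and V. Rivero, The theory of scale functions for spectrally negative L\'evy processes, in \emph{L\'evy Matters II}, Springer, 2012, 97--186.
\bibitem{K} A. E. Kyprianou, \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed., Springer, 2014.
\bibitem{KL} A. E. Kyprianou and R. L. Loeffen, Refracted L\'evy processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 46 (2010), 24--44.
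\bibitem{LCR} M. A. Lkabous, I. Czarna and J.-F. Renaud, Parisian ruin for a refracted L\'evy process, \emph{Insurance Math. Econom.} 74 (2017), 153--163.
\bibitem{L08} R. L. Loeffen, On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes, \emph{Ann. Appl. Probab.} 18 (2008), 1669--1680.
\bibitem{L09} R. L. Loeffen, An optimal dividends problem with transaction costs for spectrally negative L\'evy processes, \emph{Insurance Math. Econom.} 45 (2009), 41--48.
\bibitem{LCP} R. L. Loeffen, I. Czarna and Z. Palmowski, Parisian ruin probability for spectrally negative L\'evy processes, \emph{Bernoulli} 19 (2013), 599--609.
\bibitem{LR} R. L. Loeffen and J.-F. Renaud, De Finetti's optimal dividends problem with an affine penalty function at ruin, \emph{Insurance Math. Econom.} 46 (2010), 98--108.
\bibitem{M} L. Miao, When are dividend barriers optimal? A distributional characterization in renewal risk models, arXiv:2611.00827.
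\bibitem{R} J.-F. Renaud, A note on the optimal dividends problem with transaction costs in a spectrally negative L\'evy model with Parisian ruin, arXiv:2309.17152.
\end{thebibliography}
\end{document}
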